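# High Intrinsic Dimensionality Facilitates Adversarial Attack: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nearest-neighbor rankings can be overturned by small perturbations. Amsaleg *et al.* quantified this effect: in large data sets, the relative perturbation needed to change an expected rank from $k_x$ to $k_t$ is about $|1-(k_t/k_x)^{1/\mathrm{LID}}|$, where LID is the local intrinsic dimensionality. We derive both directions of their theorem from the sign of one derivative, with no representation theorem, inverse distribution function or integral estimate. Read literally, the published statement is false, as we show by example. The perturbation must be suitably directed, and the published argument tacitly needs either a fixed target or uniform convergence over nearby targets. Our proof covers both readings, with the published bounds. We also show that neither tacit assumption is needed when the perturbed point lies outside a set of Lebesgue measure zero.**

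***Index Terms*— Adversarial attack, intrinsic dimensionality, nearest neighbor, expected rank.**

## I. Introduction

Learning systems can be misled by slight changes to their inputs [1]. Retrieval systems face a similar threat: by displacing a feature vector, an attacker may bring an object into a list of nearest neighbors, or remove it from one. Amsaleg *et al.* [2], extending [3], related the size of this displacement to the local intrinsic dimensionality (LID) of the data [4]. This paper gives a simpler proof of their main theorem.

### A. From the Published Statement to a Precise One

Theorem 2 of [2] considers a point $\mathbf x$ at which LID is continuous, and a target $\mathbf z$ from which $\mathbf x$ has expected rank $k_x$ among $n$ samples. It asserts that, for large $n$, moving $\mathbf x$ by a distance $\delta\|\mathbf x-\mathbf z\|$ takes this rank past $k_t$ whenever

$$\delta>\bigl|1-(k_t/k_x)^{1/\mathrm{LID}(\mathbf x)}\bigr|+\varepsilon .$$

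Two matters must be settled before any proof is possible.

1. *Direction.* The statement leaves the direction of the move unspecified. The bounds in [2] are computed for a move straight toward $\mathbf z$, without passing it, or straight away from it. We use these moves, and treat the others in a remark.

2. *Uniformity.* The statement chooses a minimum sample size $n_0$ before $\mathbf z$, whereas its proof computes $n_0$ from the distribution of distances to $\mathbf z$. This is legitimate if $\mathbf z$ is held fixed, or if the limit defining $\mathrm{LID}(\mathbf z)$ is uniform near $\mathbf x$.

Section IV shows that ignoring either matter leaves a false statement. We therefore do not prove the literal wording of [2]. We prove the theorem under both readings that its argument supports, with no loss in the bounds.

### B. Contributions

- The new proof consists of Lemma 1 and Theorem 2. It uses only elementary calculus and the compactness of a ball, and gives a value of $n_0$ independent of $\delta$.
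- Corollary 3 shows that for direct moves, the published hypotheses and order of quantifiers suffice at Lebesgue-almost every $\mathbf x$.
- Corollary 4 proves, under uniform convergence, the query-centric variant that [2] states without a written proof.

The corollaries are supplements, and the main proof does not depend on them.

### C. Differences With Previous Studies

The proof in [2] has three ingredients: a geometric lemma obtained by solving quadratic inequalities, Houle's integral representation of the distance distribution [4], and a two-sided estimate of the integral term between two quantiles. Weerasinghe *et al.* [5] follow the same route to bound the LID of a perturbed point.

The closest earlier work is Furon's alternative proof [6], which fixes the target and moves the point along a straight line. It concerns ranks in a random sample. From the joint density of two order statistics, incomplete beta functions and Laplace's method, it shows that for $k_t<k_x$ the required perturbation converges in distribution to $1-B^{1/\mathrm{LID}}$, where $B\sim\mathrm{Beta}(k_t,k_x-k_t)$. We do not reprove this distributional result. Furon points out that the threshold of [2] cannot guarantee success for sample ranks. Our counterexample is of a different kind, since it concerns expected ranks.

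Our argument differs from these in that:

- it bounds the rank after perturbation directly, and never locates the distance at which the target rank is attained;
- it needs only a lower bound on the dimensionality, and the same bound serves for both directions;
- it rests on an exact inequality, which leaves no error term to estimate.

The underlying idea is classical: a function whose logarithmic slope is at least $a$ remains nondecreasing after division by $r^a$. In the theory of regular variation it appears in connection with the Zygmund class [7, Sec. 1.5]. For a fixed target, one could instead quote the limit form of the representation theorem [8], [9, Th. 3.3], but that would move the work into the citation. The comparison of balls with nearby centers, used in our corollaries, is a standard device of geometric measure theory [10].

### D. Structure of the Article

Section II recalls the definitions, and Section III contains the proofs. Section IV tests the hypotheses on two explicit distributions. Section V concludes.

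## II. Background

### A. Intrinsic Dimensionality

Let $\mathcal D$ be a probability distribution on Euclidean space $\mathbb R^m$, and let $B(\mathbf z,r)$ be the closed ball with center $\mathbf z$ and radius $r$. Distances from $\mathbf z$ have the cumulative distribution function $F_{\mathbf z}(r)=\mathcal D(B(\mathbf z,r))$.

*Definition 1 ([4]):* At any $r>0$ where $F_{\mathbf z}$ is positive and differentiable, let

$$\mathrm{ID}_{\mathbf z}(r)\triangleq\frac{rF_{\mathbf z}'(r)}{F_{\mathbf z}(r)} .$$

The *local intrinsic dimensionality* at $\mathbf z$ is $\mathrm{LID}(\mathbf z)\triangleq\lim_{r\to0^+}\mathrm{ID}_{\mathbf z}(r)$, when this limit exists.

Any condition that we place on $\mathrm{ID}_{\mathbf z}(r)$ includes the requirement that it be defined.

### B. Continuity and Uniformity

*Definition 2 ([2]):* LID is *continuous* at a point $\mathbf o$ if there is a radius $\rho>0$ such that:

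1. for each $\mathbf z\in B(\mathbf o,\rho)$, the function $F_{\mathbf z}$ is positive and continuously differentiable on an open interval with left endpoint $0$;
2. $F_{\mathbf z}(r)\to F_{\mathbf o}(r)$ as $\mathbf z\to\mathbf o$, for each $r\in(0,\rho)$;
3. $\mathrm{LID}(\mathbf z)$ exists and is positive for each $\mathbf z\in B(\mathbf o,\rho)$;
4. $\mathrm{LID}(\mathbf z)\to\mathrm{LID}(\mathbf o)$ as $\mathbf z\to\mathbf o$.

We will not need Condition 2. The uniformity discussed in Section I-A is the condition

$$\mathrm{ID}_{\mathbf z}(r)\to\mathrm{LID}(\mathbf o)\quad\text{as }(\mathbf z,r)\to(\mathbf o,0^+).\tag{U}$$

It holds, for example, when $\mathcal D$ has a continuous positive density near $\mathbf o$. In that case $\mathrm{ID}_{\mathbf z}(r)$ is $m$ times the ratio of the mean density on the sphere to the mean density on the ball.

## III. Neighborhood Perturbation Theorems

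### A. Distance and Expected Rank

A point $\mathbf x$ is moved to $\mathbf y$, and both are viewed from a target $\mathbf z\ne\mathbf x$. Their distances to the target, and their *expected ranks* among $n$ samples, are

$$v=\|\mathbf x-\mathbf z\|,\qquad u=\|\mathbf y-\mathbf z\|,\qquad k_x=nF_{\mathbf z}(v),\qquad k_y=nF_{\mathbf z}(u).$$

The attacker aims for a rank $k_t\neq k_x$. Both $k_x$ and $k_t$ are positive reals, and we write $\kappa=k_t/k_x$. The *direct perturbation* of proportion $\delta>0$ is

$$\mathbf y=\begin{cases}\mathbf z+(1-\delta)(\mathbf x-\mathbf z),\ \text{with }\delta\le1,&\text{if }\kappa<1\quad(\textit{closer}),\\[2pt] \mathbf z+(1+\delta)(\mathbf x-\mathbf z),&\text{if }\kappa>1\quad(\textit{farther}).\end{cases}$$

Thus $\|\mathbf y-\mathbf x\|=\delta v$, and $u/v$ equals $1-\delta$ or $1+\delta$, respectively.

### B. Perturbation and Growth of Probability

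The following lemma holds for any $\mathbf y$, and involves no limit.

*Lemma 1:* Let $a,w>0$. Suppose that $\mathrm{ID}_{\mathbf z}\ge a$ on $(0,w]$, and that $nF_{\mathbf z}(w)>\max\{k_x,k_t\}$.

- If $\kappa<1$ and $u/v<\kappa^{1/a}$, then $k_y<k_t$.
- If $\kappa>1$ and $u/v>\kappa^{1/a}$, then $k_y>k_t$.

*Proof:* On $(0,w]$, the function $F_{\mathbf z}(r)/r^a$ has derivative $F_{\mathbf z}(r)(\mathrm{ID}_{\mathbf z}(r)-a)/r^{a+1}\ge0$. Hence

$$F_{\mathbf z}(s)\le(s/t)^aF_{\mathbf z}(t)\qquad\text{for }0\le s<t\le w,\tag{1}$$

where the case $s=0$ follows by letting $s\to0^+$. Also $v<w$, because $nF_{\mathbf z}(v)=k_x<nF_{\mathbf z}(w)$.

In the first case $u<v$, and (1) gives $k_y\le(u/v)^ak_x<k_t$.

In the second case $u>v$. If $u\le w$, then (1) gives $k_y\ge(u/v)^ak_x>k_t$. Otherwise $k_y\ge nF_{\mathbf z}(w)>k_t$. ∎

### C. Effects of Perturbation for Large Samples

With $k_x$ fixed, $\mathbf x$ and $\mathbf z$ cannot both stay in place as $n$ grows. We write $\mathbf o$ for the one that is held fixed.

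*Theorem 2:* Let LID be continuous at $\mathbf o$, and consider either of two settings:

- **(A)** the target is fixed, $\mathbf z=\mathbf o$;
- **(B)** the point to be perturbed is fixed, $\mathbf x=\mathbf o$, and (U) holds.

Given positive reals $k_x\ne k_t$ and $\varepsilon$, there is an integer $n_0>\max\{k_x,k_t\}$ with the following property. For every $n\ge n_0$, every pair $\mathbf x\neq\mathbf z$ in the chosen setting with $nF_{\mathbf z}(v)=k_x$, and every direct perturbation $\mathbf y$ of proportion $\delta$:

- if $k_t<k_x$, then
$$\delta>1-(k_t/k_x)^{1/\mathrm{LID}(\mathbf x)}+\varepsilon\implies k_y<k_t;$$
- if $k_t>k_x$, then
$$\delta>(k_t/k_x)^{1/\mathrm{LID}(\mathbf x)}-1+\varepsilon\implies k_y>k_t.$$

*Proof:* Choose $a\in(0,\mathrm{LID}(\mathbf o))$ with $|\kappa^{1/a}-\kappa^{1/\mathrm{LID}(\mathbf o)}|<\varepsilon$. Then choose $w\in(0,\rho]$ so small that $v<w$ implies

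$$|\kappa^{1/a}-\kappa^{1/\mathrm{LID}(\mathbf x)}|<\varepsilon\qquad\text{and}\qquad\mathrm{ID}_{\mathbf z}\ge a\ \text{ on }(0,w].\tag{2}$$

Condition 4 provides the first inequality. The second comes from the definition of $\mathrm{LID}(\mathbf o)$ in setting (A), and from (U) in setting (B).

We next ensure that $v<w$. Cover $B(\mathbf o,w)$ by finitely many balls of radius $w/2$ centered in it, and let $c$ be the least of their probabilities. Condition 1 gives $c>0$. Any ball of radius $w$ that contains $\mathbf o$ has its center in one of the covering balls. It therefore contains that ball, and has probability at least $c$. Take

$$n_0>\max\{k_x,k_t\}/c .$$

For $n\ge n_0$, the ball $B(\mathbf z,v)$ contains $\mathbf o$ and has probability $k_x/n<c$. Hence $v<w$, since otherwise shrinking it toward $\mathbf o$ would give a ball of radius $w$ that contains $\mathbf o$ and has probability below $c$.

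Thus (2) holds. Moreover $\mathbf o\in B(\mathbf z,w)$, so $nF_{\mathbf z}(w)\ge nc>\max\{k_x,k_t\}$. By (2), the assumption on $\delta$ gives $u/v=1-\delta<\kappa^{1/a}$ in the first case, and $u/v=1+\delta>\kappa^{1/a}$ in the second. Lemma 1 completes the proof. ∎

We add three remarks.

- The proof uses $\mathbf y$ only through $u$. For a move in any direction, the conclusions therefore hold whenever $u/v<\kappa^{1/\mathrm{LID}(\mathbf x)}-\varepsilon$ (*closer*) or $u/v>\kappa^{1/\mathrm{LID}(\mathbf x)}+\varepsilon$ (*farther*).
- In setting (A) the covering is unnecessary, as any $n_0>\max\{k_x,k_t\}/F_{\mathbf z}(w)$ will do. If the bounds are stated with $\mathrm{LID}(\mathbf z)$, the only hypothesis needed is that this number exist and be positive.
- In setting (B) only half of (U) is used, namely that the lower limit is at least $\mathrm{LID}(\mathbf o)$.

### D. Two Supplements

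Outside a null set, (U) can be dropped. To show this we use the Lebesgue density theorem [10, Ch. 2]: almost every point $\mathbf x$ of a measurable set $C\subseteq\mathbb R^m$ is a *density point* of $C$, meaning that the fraction of the volume of $B(\mathbf x,r)$ occupied by $C$ tends to $1$ as $r\to0^+$.

*Corollary 3:* There is a set $N$ of Lebesgue measure zero, depending only on $\mathcal D$, such that for $\mathbf o\notin N$, Theorem 2 holds in setting (B) without assuming (U).

*Proof:* For positive rationals $a,w$, let $E_{a,w}=\{\mathbf p:\mathrm{ID}_{\mathbf p}\ge a\text{ on }(0,w]\}$. The points of the closure $\overline{E_{a,w}}$ that are not density points of it form a null set. Let $N$ be the union of these countably many sets.

Let $\mathbf x=\mathbf o\notin N$ and $\ell=\mathrm{LID}(\mathbf x)$, and set

$$\lambda=\kappa^{1/\ell}-\varepsilon\ \text{ if }\kappa<1,\qquad\lambda=\kappa^{1/\ell}+\varepsilon\ \text{ if }\kappa>1.\tag{3}$$

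The assumption on $\delta$ says that $u<\lambda v$ or $u>\lambda v$, respectively. We may suppose that $\lambda>0$, as otherwise there is nothing to prove. Choose a rational $a\in(0,\ell)$ with $|\kappa^{1/a}-\kappa^{1/\ell}|<\varepsilon$, and a rational $w$ for which $\mathbf x$ belongs to $E=E_{a,w}$.

The covering argument above uses only Condition 1, and works for every radius in $(0,\rho]$. Hence $v\to0$ as $n\to\infty$, uniformly in $\mathbf z$. For fixed $\theta\in(0,1)$, the open ball of radius $\theta v$ about $\mathbf z$ occupies the fraction $(\theta/2)^m$ of $B(\mathbf x,2v)$. As $\mathbf x$ is a density point of $\overline E$, this open ball meets $\overline E$, and hence $E$, once $v$ is small. We can thus choose $\mathbf p\in E$ with $\|\mathbf p-\mathbf z\|=\eta v$, where $\eta\to0$ uniformly in $\mathbf z$.

For large $n$, inclusion of balls and inequality (1) at $\mathbf p$ give, in the two cases,

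$$\frac{k_y}{k_x}\le\frac{F_{\mathbf p}((\lambda+\eta)v)}{F_{\mathbf p}((1-\eta)v)}\le\Bigl(\frac{\lambda+\eta}{1-\eta}\Bigr)^a\longrightarrow\lambda^a<\kappa,$$

$$\frac{k_y}{k_x}\ge\frac{F_{\mathbf p}((\lambda-\eta)v)}{F_{\mathbf p}((1+\eta)v)}\ge\Bigl(\frac{\lambda-\eta}{1+\eta}\Bigr)^a\longrightarrow\lambda^a>\kappa .$$

Both limits are uniform in $\mathbf z$, as required. ∎

In the query-centric variant [2, Cor. 3], the rank of $\mathbf z$ is measured from the moving point.

*Corollary 4:* In setting (B), Theorem 2 also holds with the ranks defined by $k_x=nF_{\mathbf x}(v)$ and $k_y=nF_{\mathbf y}(u)$.

*Proof:* Take $\ell$ and $\lambda$ as in (3), and again suppose that $\lambda>0$. The balls $B(\mathbf y,u)$ increase as $\mathbf y$ moves outward along the ray from $\mathbf z$ through $\mathbf x$. It therefore suffices to prove the conclusions for $u=\lambda v$, in which case $\|\mathbf y-\mathbf x\|=dv$ with $d=|1-\lambda|$.

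All limits below are as $n\to\infty$, uniformly in $\mathbf z$. Since $F_{\mathbf x}(v)=k_x/n$ and $F_{\mathbf x}$ is positive on $(0,\infty)$, we have $v\to0$. The derivative of $\tau\mapsto\ln F_{\mathbf p}(e^\tau)$ is $\mathrm{ID}_{\mathbf p}(e^\tau)$. By (U) and the mean value theorem, $F_{\mathbf p}(sv)/F_{\mathbf p}(tv)\to(s/t)^\ell$ for $\mathbf p\in\{\mathbf x,\mathbf y\}$ and fixed $s,t>0$. For any fixed $R>d$,

$$\frac{k_y}{k_x}=\frac{F_{\mathbf y}(\lambda v)}{F_{\mathbf y}(Rv)}\cdot\frac{F_{\mathbf y}(Rv)}{F_{\mathbf x}(v)},\qquad F_{\mathbf x}((R-d)v)\le F_{\mathbf y}(Rv)\le F_{\mathbf x}((R+d)v).$$

Hence $k_y/k_x$ lies between $\lambda^\ell(1-d/R)^\ell-o(1)$ and $\lambda^\ell(1+d/R)^\ell+o(1)$. As $R$ is arbitrary, $k_y/k_x\to\lambda^\ell$. This limit is below $\kappa$ when $\kappa<1$, and above it when $\kappa>1$. ∎

## IV. Validation of the Hypotheses

Two exact computations justify the qualifications made in Section I-A.

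### A. Uniform Density

Let $\mathcal D$ be uniform on a ball centered at $\mathbf x$. For fixed $\delta$ and large $n$ we have $k_y/k_x=(u/v)^m$, so the thresholds of Theorem 2 cannot be lowered below their values at $\varepsilon=0$.

The reflected point $\mathbf y=2\mathbf z-\mathbf x$ has $\delta=2$ and $k_y=k_x$. For small $\varepsilon$, it violates the first implication whenever $\kappa<1$, and the second whenever $1<\kappa<3^m$. Some restriction on the move is therefore necessary.

### B. Density With a Jump

On the square $[-1,1]^2$, let $\mathcal D$ have density $1/3$ on the right half and $1/6$ on the left half. Let $\mathbf x$ be the origin.

For $\|\mathbf z\|\le1/4$ and $0<r<1/2$, the derivative $F'_{\mathbf z}(r)$ is the integral of the density along a circle, which is positive and continuous in $r$. Each such $F_{\mathbf z}(r)$ is proportional to $r^2$ for small $r$, so $\mathrm{LID}(\mathbf z)=2$. Condition 2 holds because the density is bounded. Thus LID is continuous at $\mathbf x$.

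Let $\mathbf z$ be near the origin, with first coordinate $h>0$. The disc $B(\mathbf z,h)$ lies in the right half, while $B(\mathbf z,2h)$ meets the left half in a segment of area $(4\pi/3-\sqrt3)h^2$. Consequently,

$$\gamma\triangleq\frac{F_{\mathbf z}(2h)}{F_{\mathbf z}(h)}=\frac{10}3+\frac{\sqrt3}{2\pi}<\frac{15}4 .$$

Both implications now fail, for every $\varepsilon\le0.01$ and every large $n$.

- *Closer.* Take $k_x=15$, $k_t=4$ and $\delta=1/2$, which exceeds $1-\sqrt{4/15}+\varepsilon$. Let $\mathbf z=(h,\sqrt3h)$, with $h$ chosen so that $nF_{\mathbf z}(2h)=15$. Then $v=2h$ and $u\ge h$, so $k_y\ge15/\gamma>k_t$.
- *Farther.* Take $k_x=4$, $k_t=15$ and $\delta=1$, which exceeds $\sqrt{15/4}-1+\varepsilon$. Let $\mathbf z=(h,0)$, with $h$ chosen so that $nF_{\mathbf z}(h)=4$. Then $v=h$ and $u\le2h$, so $k_y\le4\gamma<k_t$.

These failures occur for every direction of perturbation. Hence (U) cannot simply be deleted from setting (B), and the exceptional set of Corollary 3 cannot always be taken empty.

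## V. Conclusion

The perturbation theorem of Amsaleg *et al.* reduces to one fact: where the intrinsic dimensionality is at least $a$, expected rank grows at least as fast as the $a$-th power of distance. A large sample size serves only to bring the points into the range where this holds with $a$ close to the LID. The published bounds follow for a fixed target, and for a fixed perturbed point under uniform convergence. Without uniformity, they hold at almost every point where LID is continuous, but can fail at exceptional points.
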